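# A three-term conjugate gradient method with optimal convergence rates under an arbitrary Wolfe–Powell line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a three-term conjugate gradient (CG) method that converges at the optimal accelerated rate on smooth convex functions, whichever steps a Wolfe–Powell line search returns. The method uses one line search per iteration, with any fixed tolerance. It stores a fixed number of vectors and needs no constant of the objective function. It reaches accuracy $\varepsilon$ in $O(\sqrt{\kappa}\,\ln(1/\varepsilon))$ iterations on strongly convex functions with condition number $\kappa$, and in $O(\varepsilon^{-1/2})$ iterations on convex functions with bounded level sets. It also adapts to Hölder continuous gradients. The method satisfies the sufficient descent condition, converges globally on non-convex functions, and coincides with linear CG on quadratics when the line search is exact. In contrast, one slightly inexact step can make all the usual Dai–Liao methods as slow as steepest descent.

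## 1- Introduction

CG methods address the problem
$$\min f(x),\quad x\in\mathbb R^n,$$
where $f$ is continuously differentiable with gradient $g$. We write $f_k=f(x_k)$ and $g_k=g(x_k)$. The iterates are
$$x_{k+1}=x_k+\alpha_kd_k,\quad k=1,2,\dots,\tag{1}$$
and the classical search directions are
$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$
Put $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\Delta_k=f_k-f_{k+1}$. In practice $\alpha_k>0$ is any number satisfying the weak Wolfe–Powell (WWP) conditions
$$\Delta_k\ge-\delta g_k^Ts_k,\tag{3}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{4}$$
where $0<\delta<\frac12$ and $\delta<\sigma<1$. Strong Wolfe–Powell steps are a special case.

The Hestenes–Stiefel [1], Dai–Yuan [2] and Dai–Liao [3] parameters are
$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{DL}=\beta_k^{HS}-t_k\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}.$$
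The last term of $\beta_k^{DL}$ accounts for the inexactness of the line search. Andrei [4] asked for the best $t_k$, and the question is still studied [5]. Hager and Zhang [6] use $2\|y_{k-1}\|^2/s_{k-1}^Ty_{k-1}$, Dai and Kou [7] use half of this value, and Babaie-Kafaki and Ghanbari [8] use $\|y_{k-1}\|/\|s_{k-1}\|$. These choices, and all constant choices, satisfy
$$|t_k|\le T\left(1+\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}\right)\tag{5}$$
for some $T\ge1$.

Alhawarat et al. [9] combined a Dai–Liao term with a restart. Their restart is triggered when $\|g_k\|^2\le\mu_k|g_k^Tg_{k-1}|$, where $\mu_k$ estimates the inverse Lipschitz constant. Like most work in this area, their analysis concerns descent and the property $\liminf\|g_k\|=0$, while speed is assessed by experiment.

The benchmark for speed is known. Suppose $f$ is $m$-strongly convex with $L$-Lipschitz gradient, and let $\kappa=L/m$. The optimal number of iterations is of order $\sqrt\kappa\ln(1/\varepsilon)$ [10, 11]. Classical nonlinear CG methods can do no better than steepest descent on this class, even with exact line searches [10, 12]. Existing methods that attain the optimal order change how the step is computed:

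- The method of Nemirovski and Yudin [10] minimizes over subspaces. So do the parameter-free methods of Kuruzov et al. [13], which use either logarithmic memory or constant memory with a prefactor polynomial in $\kappa$.
- The methods in [14, 15, 16] are built on exact line searches, and they use $m$ to obtain the accelerated linear rate.
- Karimi and Vavasis [17, 18], whose work is closest in aim to ours, monitor a CG iteration. When it fails a test, they switch to subspace minimization or to Nesterov's steps.
- Universal and parameter-free accelerated gradient methods [19, 20] prescribe their own step sizes.

We show that it is enough to change the search direction. For every sequence of WWP steps, Algorithm 1 below attains the optimal order on both convex and strongly convex functions (Theorem 3.2). It also keeps sufficient descent, finite termination on quadratics, and global convergence (Theorems 3.1 and 3.3). To our knowledge, it is the first CG method with this guarantee. Theorem 4.1 shows that no Dai–Liao parameter satisfying (5) provides it.

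## 2- The proposed direction and its motivation

The method keeps a nonnegative combination $v_k$ of gradients. Starting from $v_1=g_1/\|g_1\|^2$, let
$$v_{k+1}=v_k+c_{k+1}g_{k+1},\qquad c_{k+1}=\frac{\max\{0,\,1-g_{k+1}^Tv_k\}}{\|g_{k+1}\|^2}.\tag{6}$$
With $h_k=g_k^Tv_k$, we have $h_1=1$ and $h_{k+1}=\max\{1,g_{k+1}^Tv_k\}$. The search direction is
$$d_k=-\frac{\|g_k\|^2}{g_k^Tp_k}\,p_k,\qquad p_k=v_k+b_kg_k,\tag{7}$$
where $b_k\ge0$ is specified below. Except at a restart,
$$p_k=p_{k-1}+(c_k+b_k-b_{k-1})g_k+b_{k-1}y_{k-1}.$$
Thus $d_k$ is a three-term direction, formed from $g_k$, $d_{k-1}$ and $y_{k-1}$. If all $b_k$ vanish, it is a positive multiple of the Dai–Yuan direction.

For a convex function, a short combination of gradients with a large total weight helps to certify that $f$ is nearly minimal. This idea goes back to Wolfe [21] and to Nemirovski and Yudin [10]. The Dai–Yuan method gives each gradient a weight of about $\|g_{k+1}\|^{-2}$. However, the decrease in a WWP step controls $\|y_k\|^2$, not $\|g_{k+1}\|^2$. The weight is therefore too small when consecutive gradients are nearly equal.

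Restart tests such as those of Powell [22] and of [9] are designed to detect this situation, but a restart discards the weight already collected. We use a test of the same kind and respond by taking $b_k>0$. If the gradient again changes little, condition (4) pushes $g_{k+1}^Tv_k$ down. Then either $h_k$ contracts or (6) assigns a weight of order $b_k$. The resulting $y$-term resembles the gradient correction in Nesterov's method.

The iterations are grouped into *stages*, each with a *budget* $M>0$. Put
$$\eta=1-\sigma,\qquad \Gamma=1+\delta/20.$$
In a stage that starts at index $a$, define
$$\theta_k=\frac{32M}{1+\eta(k-a+1)},\qquad b_k=\begin{cases}\theta_k,&\text{if }k\ge2\text{ and }\|g_{k-1}\|^2<2g_k^Tg_{k-1},\\0,&\text{otherwise.}\end{cases}\tag{8}$$
The inequality in (8) is equivalent to $\|y_{k-1}\|<\|g_k\|$.

The stage ends at the first index $e>a$ for which $W:=c_{a+1}+\dots+c_e\ge M$. Let
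$$z_k=\sum_{j=a+1}^kc_jg_j,\qquad E=-\sum_{k=a}^{e-1}z_k^Ts_k.$$
The stage is *accepted* if
$$\|z_e\|^2\le8W\quad\text{and}\quad E\le\frac5\delta\,W(f_a-f_e).\tag{9}$$
This test is similar in spirit to the independence test of [17]. It needs one extra vector and two running sums.

**Algorithm 1**

**Step 1.** Choose $x_1$ with $g_1\ne0$. Set $v_1=g_1/\|g_1\|^2$, $M=\|g_1\|^{-2}$ and $k=a=1$.

**Step 2.** Compute $d_k$ from (7) and (8).

**Step 3.** Take any $\alpha_k>0$ satisfying (3) and (4), and compute $x_{k+1}$ from (1). If $g_{k+1}=0$, stop.

**Step 4.** Compute $c_{k+1}$ and $v_{k+1}$ from (6), and set $k:=k+1$. If $c_{a+1}+\dots+c_k<M$, go to Step 2.

**Step 5.** The stage ends at $e=k$. If (9) holds, set $M:=\Gamma M$. Otherwise *restart* by setting $v_k:=g_k/\|g_k\|^2$ and $M:=\max\{M,\|g_k\|^{-2}\}$.

**Step 6.** Set $a:=k$ and go to Step 2.

## 3- Convergence analysis of Algorithm 1

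Within a stage, $v_e$ denotes the vector computed in Step 4, before any restart. We always have $h_k\ge1$. Moreover, **every stage starts with $h_a=1$**. This is clear for $a=1$ and after a restart. Otherwise the previous stage ended with $c_a>0$, and (6) gives $h_a=1$.

**Theorem 3.1.** Algorithm 1 satisfies the sufficient descent condition $g_k^Td_k=-\|g_k\|^2$. If $f$ is a strictly convex quadratic and the line search is exact, then the algorithm never restarts and generates the iterates of linear CG. In particular, it stops after at most $n$ steps.

**Proof.** Since $g_k^Tp_k=h_k+b_k\|g_k\|^2\ge1$, formula (7) is well defined and gives the first claim.

For the second claim, we use induction. Suppose the iterates up to $x_k$ are those of linear CG and no restart has occurred. Their gradients are mutually orthogonal, so
$$b_k=0,\qquad v_k=\sum_{j\le k}\frac{g_j}{\|g_j\|^2},\qquad h_k=1.$$
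Hence $d_k=-\|g_k\|^2v_k$ is the linear CG direction, and the exact step is $s_k=-2\Delta_kv_k$.

When a stage ends, orthogonality gives $z_j^Tv_j=\|z_j\|^2=c_{a+1}+\dots+c_j\le W$ for $a\le j\le e$. Therefore $\|z_e\|^2=W$ and $E\le2W(f_a-f_e)$, so the stage is accepted. ∎

The next three lemmas hold for every continuously differentiable $f$.

**Lemma 3.1.** For every step,
$$\|d_k\|\le\|v_k\|\,|g_k^Td_k|,\qquad \|s_k\|\le\|v_k\|\,\Delta_k/\delta,\tag{10}$$
and the update (6) satisfies
$$\|v_{k+1}\|^2\le\|v_k\|^2+\min\{2c_{k+1},\,\|g_{k+1}\|^{-2}\}.\tag{11}$$

**Proof.** Since $\|g_k\|\|v_k\|\ge h_k\ge1$,
$$\|p_k\|\le\|v_k\|+b_k\|g_k\|\le\|v_k\|(1+b_k\|g_k\|^2)\le\|v_k\|\,g_k^Tp_k.$$
This is the first inequality in (10). The second follows from it and (3).

Put $u=g_{k+1}^Tv_k$. If $u\ge1$, then $v_{k+1}=v_k$. Otherwise
$$\|v_{k+1}\|^2-\|v_k\|^2=c_{k+1}(1+u)=\frac{1-u^2}{\|g_{k+1}\|^2},$$
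which gives (11). ∎

**Lemma 3.2.** The first stage, and every stage that follows a restart, is accepted if it ends. Consequently, the budgets $M_1,M_2,\dots$ of successive stages are nondecreasing and satisfy $M_{i+2}\ge\Gamma M_i$.

**Proof.** In such a stage, $\|v_a\|^2=\|g_a\|^{-2}\le M\le W$. By (11), $\|v_k\|^2\le3W$ for $a\le k\le e$. Hence
$$\|z_k\|=\|v_k-v_a\|\le(1+\sqrt3)\sqrt W\le\sqrt{8W}.$$
By (10),
$$E\le(1+\sqrt3)\sqrt3\,W(f_a-f_e)/\delta\le5W(f_a-f_e)/\delta.$$
Thus (9) holds. It follows that two consecutive stages cannot both be rejected. ∎

The following lemma is the key step. It bounds the length of a stage using only the changes in the gradient.

**Lemma 3.3.** Suppose a stage with budget $M$ has made $N$ steps and $c_{a+1}+\dots+c_{a+N}<M$. Then either $N<4/\eta$, or
$$N^2\le\frac{160M}{\eta^3}\sum_{k=a}^{a+N-1}\|y_k\|^2.\tag{12}$$

**Proof.** Condition (4) reads $g_{k+1}^Tp_k\le\sigma g_k^Tp_k$, that is,
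$$g_{k+1}^Tv_k\le\sigma h_k-b_k\left(g_{k+1}^Tg_k-\sigma\|g_k\|^2\right).\tag{13}$$
Substituting $g_k=g_{k+1}-y_k$ and using Young's inequality, we obtain
$$\begin{aligned}g_{k+1}^Tg_k-\sigma\|g_k\|^2&=\eta\|g_{k+1}\|^2+(2\sigma-1)g_{k+1}^Ty_k-\sigma\|y_k\|^2\\&\ge\frac\eta2\|g_{k+1}\|^2-\frac{(2\sigma-1)^2+2\sigma\eta}{2\eta}\|y_k\|^2\\&\ge\frac\eta2\|g_{k+1}\|^2-\frac1{2\eta}\|y_k\|^2.\end{aligned}\tag{14}$$
The last line uses $(2\sigma-1)^2+2\sigma\eta=1-2\sigma\eta\le1$.

Call step $k$ *idle* if $b_k=0$ and $\|y_k\|<\|g_{k+1}\|$, and *active* otherwise. By (8), an idle step is followed by a step with $b_{k+1}>0$. Hence no two consecutive steps are idle. Put $H_k=h_k-1\ge0$.

**Case 1: step $k$ is idle.** By (13), $h_{k+1}\le\max\{1,\sigma h_k\}$. Hence
$$H_{k+1}-\sigma H_k\le0.\tag{15}$$

**Case 2: step $k$ is active.** Then
$$g_{k+1}^Tv_k\le\sigma h_k-\frac{\eta\theta_k}2\|g_{k+1}\|^2+\frac{\theta_k}{2\eta}\|y_k\|^2.\tag{16}$$
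Indeed, if $b_k=\theta_k$, this follows from (13) and (14). If $b_k=0$, then $\|y_k\|\ge\|g_{k+1}\|$. The last two terms of (16) then have a nonnegative sum, so (13) suffices.

We claim that
$$\eta+H_{k+1}-\sigma H_k\le\frac{2c_{k+1}}{\theta_k}+\frac{\theta_k}{2\eta}\|y_k\|^2.\tag{17}$$
If $c_{k+1}\ge\eta\theta_k/2$, then $H_{k+1}=0$ and (17) is immediate. Otherwise, adding $c_{k+1}\|g_{k+1}\|^2$ to (16) gives $h_{k+1}\le\sigma h_k+\theta_k\|y_k\|^2/(2\eta)$. This implies (17), because $h_{k+1}-\sigma h_k=\eta+H_{k+1}-\sigma H_k$.

Now give step $k=a+j-1$ the weight $\omega_j=1+\eta j$, so that $\theta_k=32M/\omega_j$. We have $H_a=0$ and $\omega_{j-1}=\omega_j-\eta\ge\sigma\omega_j$. Therefore
$$\sum_{j=1}^N\omega_j(H_{a+j}-\sigma H_{a+j-1})\ge0.$$
Summing (15) and (17) with these weights, and using $c_{a+1}+\dots+c_{a+N}<M$, we obtain
$$\eta\sum_{j\text{ active}}\omega_j\le\frac{\omega_N^2}{16}+\frac{16M}\eta\sum_{k=a}^{a+N-1}\|y_k\|^2.$$

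Suppose $N\ge4/\eta$. One of any two consecutive steps is active, so the left side is at least
$$\eta^2\big((N-1)+(N-3)+\cdots\big)=\eta^2\lfloor N^2/4\rfloor\ge\eta^2N^2/5.$$
Also $\omega_N\le\frac54\eta N$, so $\omega_N^2/16\le\eta^2N^2/10$. Inequality (12) follows. ∎

### *3.1 Optimal convergence rates for convex functions*

**Assumption 1**

**A.** The function $f$ is convex and attains its minimum $f^*$ on a set $X^*$. For some $L>0$ and $\nu\in(0,1]$,
$$\|g(x)-g(x')\|\le L\|x-x'\|^\nu\quad\text{for all }x,x'\in\mathbb R^n.$$

**B.** For some $K>0$ and $\zeta\in[0,\frac12]$,
$$\operatorname{dist}(x,X^*)\le K(f(x)-f^*)^\zeta\quad\text{whenever }f^*<f(x)\le f_1.$$

A bounded level set gives part B with $\zeta=0$. Strong convexity with modulus $m$ gives it with $\zeta=\frac12$ and $K^2=2/m$. The algorithm uses none of $L,\nu,K,\zeta$.

Write
$$\phi_k=f_k-f^*,\qquad r=2-2\zeta\in[1,2],\qquad\psi(\tau)=L^{\frac2{1+\nu}}\tau^{\frac{2\nu}{1+\nu}}.$$
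The function $\psi$ is increasing and concave. For $\nu=1$, it is $\psi(\tau)=L\tau$.

**Lemma 3.4.** Under Assumption 1,
$$\|y_k\|^2\le\frac3\delta\psi(\Delta_k),\qquad\|g_k\|^2\le3\psi(\phi_k),\qquad\phi_k^r\le K^2\|g_k\|^2.\tag{18}$$

**Proof.** We recall the standard argument. Fix $x$ and $x'$. Put $y=g(x')-g(x)$ and
$$F(w)=f(w)-f(x)-g(x)^T(w-x)\ge0.$$
Suppose $y\ne0$, and let $\lambda=(\|y\|/L)^{1/\nu}$. Hölder continuity gives
$$0\le F\Big(x'-\lambda\frac{y}{\|y\|}\Big)\le F(x')-\lambda\|y\|+\frac{L\lambda^{1+\nu}}{1+\nu}=F(x')-\frac{\nu}{1+\nu}L^{-1/\nu}\|y\|^{1+1/\nu}.$$
Since $(1+1/\nu)^{2\nu/(1+\nu)}\le\max_{u>0}u^{2/u}<3$, we obtain $\|y\|^2\le3\psi(F(x'))$.

For $(x,x')=(x_k,x_{k+1})$, condition (3) gives $F(x')\le\Delta_k/\delta$, and $\psi(\Delta_k/\delta)\le\psi(\Delta_k)/\delta$. For $x\in X^*$ and $x'=x_k$, we have $F(x')=\phi_k$. This proves the first two inequalities. The third follows from $\phi_k\le\|g_k\|\operatorname{dist}(x_k,X^*)$ and part B. ∎

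**Lemma 3.5.** Let Assumption 1 hold. For a stage with budget $M$ starting at $a$, put $U=M\phi_a^r$, and let $U'$ be the same quantity for the next stage. With $\chi=\Gamma/(1+\delta/10)<1$,
$$U'\le\begin{cases}\max\{\chi U,\,33K^2\},&\text{if the stage is accepted},\\ \max\{U,\,K^2\},&\text{otherwise.}\end{cases}\tag{19}$$
In particular, $U\le33K^2$ in every stage.

**Proof.** For a rejected stage, (19) follows from Step 5, the inequality $\phi_e\le\phi_a$, and (18).

Suppose the stage is accepted, and let $x^*$ be the minimizer nearest to $x_e$. Monotonicity, convexity and summation by parts give
$$W\phi_e\le\sum_{j=a+1}^ec_j\phi_j\le\sum_{j=a+1}^ec_jg_j^T(x_j-x^*)=E+z_e^T(x_e-x^*).$$
Using (9), $W\ge M$ and part B, we obtain
$$\phi_e\le\frac5\delta(\phi_a-\phi_e)+\sqrt{\frac8M}\,K\phi_e^\zeta.$$
One of the two terms on the right is at least $\phi_e/2$.

If it is the first, then $(1+\delta/10)\phi_e\le\phi_a$. Since $r\ge1$, this gives $U'=\Gamma M\phi_e^r\le\chi U$. If it is the second, then $M\phi_e^r\le32K^2$, so $U'\le32\Gamma K^2\le33K^2$.

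Finally, the first stage has $U=\phi_1^r/\|g_1\|^2\le K^2$, and the last claim follows by induction. ∎

**Theorem 3.2.** Let Assumption 1 hold, and run Algorithm 1 with arbitrary WWP steps. For $0<\varepsilon<\phi_1$, let $N(\varepsilon)$ be the number of iterations needed to reach $f_k-f^*\le\varepsilon$. Put $\gamma=1-\zeta(1+\nu)\ge0$. Then
$$N(\varepsilon)\le\begin{cases}C\left(LK^{1+\nu}\varepsilon^{-\gamma}\right)^{\frac2{1+3\nu}},&\gamma>0,\\[4pt] CK\sqrt L\,\left(1+\ln(\phi_1/\varepsilon)\right),&\gamma=0,\end{cases}\tag{20}$$
where $C$ depends only on $\delta$, $\sigma$ and $\gamma$. In particular, the following bounds hold when the gradient is $L$-Lipschitz.

**(i)** If $f$ is $m$-strongly convex, then
$$N(\varepsilon)\le C\sqrt{L/m}\,\left(1+\ln(\phi_1/\varepsilon)\right).$$

**(ii)** If $f$ is convex and its initial level set lies within distance $D$ of $X^*$, then
$$N(\varepsilon)\le C\sqrt{LD^2/\varepsilon}.$$

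**Proof.** It suffices to add up the lengths of the stages that start with $\phi_a>\varepsilon$. For such a stage, with budget $M$, put
$$\tau=\min\{\phi_1,(33K^2/M)^{1/r}\}.$$
By Lemma 3.5, $\varepsilon<\phi_a\le\tau$. By (18) and the concavity of $\psi$, the first $N$ steps of the stage satisfy
$$\sum_{k=a}^{a+N-1}\|y_k\|^2\le\frac3\delta N\psi(\tau/N)=\frac3\delta N^{\frac{1-\nu}{1+\nu}}\psi(\tau).$$
Let $q=(1+\nu)/(1+3\nu)\in[\frac12,1)$. Lemma 3.3 shows that the stage is finite and that its length is at most
$$1+\frac4\eta+\left(\frac{480\,M\psi(\tau)}{\delta\eta^3}\right)^q.\tag{21}$$

We next check that $M\psi(\tau)\ge\frac13$. If $\tau=\phi_1$, this follows from $M\ge\|g_1\|^{-2}$ and (18). Otherwise $M=33K^2\tau^{-r}$. Since $\psi(\tau)\tau^{-r}$ is nonincreasing, (18) gives
$$M\psi(\tau)\ge33K^2\psi(\phi_1)\phi_1^{-r}\ge33\,\psi(\phi_1)/\|g_1\|^2\ge11.$$
Thus (21) is at most $C(M\psi(\tau))^q$. Define the nonincreasing function
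$$\Phi(\tau)=\left(K^2\psi(\tau)\tau^{-r}\right)^q=\left(LK^{1+\nu}\tau^{-\gamma}\right)^{\frac2{1+3\nu}}.$$

**Case 1: stages with $\tau=\phi_1$.** These stages have $M\le33K^2\phi_1^{-r}$. By Lemma 3.2, the bounds on their lengths grow by at least the factor $\Gamma^q$ every two stages. Their total length is therefore at most $C\Phi(\phi_1)\le C\Phi(\varepsilon)$.

**Case 2: stages with $\tau<\phi_1$.** Each has length at most $C\Phi(\tau)$. The numbers $\tau$ lie in $(\varepsilon,\phi_1)$. By Lemma 3.2, they decrease by at least the factor $\Gamma^{1/2}$ every two stages.

If $\gamma>0$, a geometric series bounds the total length of these stages by $C\Phi(\varepsilon)$. If $\gamma=0$, then $\nu=1$ and $\Phi\equiv K\sqrt L$, and there are at most $C(1+\ln(\phi_1/\varepsilon))$ such stages.

This proves (20). Statements (i) and (ii) are the cases $(\nu,\zeta,K)=(1,\frac12,\sqrt{2/m})$ and $(1,0,D)$. ∎

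### *3.2 Global and local convergence for general functions*

We use Zoutendijk's theorem [23]. Suppose $f$ is bounded below and $g$ is Lipschitz on an open set containing the initial level set. Then every descent iteration with WWP steps satisfies
$$\sum_k\frac{(g_k^Td_k)^2}{\|d_k\|^2}<\infty.\tag{22}$$

**Theorem 3.3.** Under these hypotheses, without convexity, Algorithm 1 either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.

**Proof.** Otherwise $\|g_k\|\ge\epsilon_0>0$ for all $k$. By (11) and the restart rule, $\|v_k\|^2\le k/\epsilon_0^2$. By (10), the $k$th term of (22) is then at least $\epsilon_0^2/k$, a contradiction. ∎

The accelerated rate is also recovered after a non-convex initial phase.

**Theorem 3.4.** Suppose Algorithm 1 generates an infinite sequence converging to a stationary point $x^*$. Suppose also that, on a ball centered at $x^*$, the function $f$ is $m$-strongly convex with $L$-Lipschitz gradient. Then
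$$\limsup_{k\to\infty}\,(f_k-f(x^*))^{1/k}\le\exp\big(-c\sqrt{m/L}\big),$$
where $c>0$ depends only on $\delta$ and $\sigma$.

**Proof.** Take $X^*=\{x^*\}$, $f^*=f(x^*)$, $\nu=r=1$ and $K^2=2/m$. For large $k$, all points used in the proof of Lemma 3.4 lie in the ball, so (18) holds. Hence $\sum\|y_k\|^2<\infty$, and every stage ends by Lemma 3.3.

The proof of (19) applies to all sufficiently late stages. At least every second stage is accepted and $\chi<1$, so eventually $M\phi_a\le33K^2$.

From then on, Lemma 3.3 and (18) bound the length of each stage by $C\sqrt{L/m}$. Meanwhile $\phi_a\le33K^2/M$, and $M$ grows by the factor $\Gamma$ every two stages. The claim follows. ∎

## 4- Comparison with Dai–Liao methods and discussion

The next theorem shows that adjusting $t_k$ within (5) cannot give an accelerated rate, even on quadratics.

**Theorem 4.1.** Fix $T\ge1$, $\delta$ and $\sigma$. There are constants $c,C>0$ and strictly convex quadratics on $\mathbb R^3$, with arbitrarily large condition number $\kappa$, that have the following property. From a suitable starting point, take one inexact WWP step followed by exact steps. Then every Dai–Liao method satisfying (5) has
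$$f_k-f^*\ge c\,(1-C/\kappa)^k(f_1-f^*)\quad\text{for all }k.$$
Truncating $\beta_k^{HS}$ or $\beta_k^{DL}$ from below at a nonpositive value, as in [3, 6], does not change these iterates.

**Proof.** Let $\rho=\sqrt{6T}$ and let $\xi>0$ be small. The constants in $O(\cdot)$ and $\asymp$ depend only on $T$. Put $f(x)=\frac12x^TAx$, where
$$A=\Xi\begin{pmatrix}1&-1&0\\-1&1+\rho^2&-\rho\\0&-\rho&2\end{pmatrix}\Xi,\qquad\Xi=\operatorname{diag}(\xi,1,\xi).$$
The middle matrix has leading minors $1,\rho^2,\rho^2$, so it is positive definite. Therefore
$$m=\lambda_{\min}(A)\asymp\xi^2,\qquad\kappa\asymp\xi^{-2},\qquad f(x)\asymp\|\Xi^{-1}g(x)\|^2.$$

Choose $x_1$ with $g_1=(1,0,0)^T$, and take $\alpha_1=(1-\xi)/\xi^2$. This is $1-\xi$ times the exact step, and it satisfies (3) and (4) when $\xi\le\sigma$. With $t=t_2$, direct computation gives
$$g_2=\Big(\xi,\frac{1-\xi}\xi,0\Big)^T,\qquad\frac{\|y_1\|^2}{s_1^Ty_1}=1+\xi^2,\qquad\beta_2^{DL}=\frac{1-\xi}{\xi^2}-\xi+\frac t\xi.$$
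By (5), $|t|\le3T=\rho^2/2$.

The direction $d_2$ is a negative multiple of $w=(1+u,\xi,0)^T$, where $u=t\xi/(1-\xi)$. We have
$$Aw=\big(\xi^2u,\ \xi(\rho^2-u),\ -\rho\xi^2\big)^T,\qquad w^TAw=\xi^2(\rho^2+u^2),\qquad g_2^Tw=1+\xi u.$$
The exact second step therefore gives
$$g_3=g_2-\frac{g_2^Tw}{w^TAw}Aw=\big(0,\ -1+t/\rho^2,\ 1/\rho\big)^T+O(\xi).$$
It follows that $\|g_3\|\asymp1$, $f_3\asymp\xi^{-2}\asymp f_1$ and $0<g_3^Ty_2\asymp\xi^{-1}$.

After an exact step, the Dai–Liao term vanishes. Hence
$$d_3=-g_3-\frac{g_3^Ty_2}{g_2^Tw}\,w,\qquad\|d_3\|\asymp\xi^{-1}.$$

For $k\ge3$, we have $g_k^Td_{k-1}=0$ and $d_k^TAd_{k-1}=0$. Thus $g_{k+1}$ is orthogonal to $d_{k-1}$ and $d_k$, and hence to $g_k$. This gives $\beta_{k+1}=\|g_{k+1}\|^2/\|g_k\|^2$. Writing $w_k=-d_k/\|g_k\|^2$, we obtain
$$x_{k+1}=x_k-2\Delta_kw_k,\qquad w_{k+1}=w_k+\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad\Delta_k=\frac1{2w_k^TAw_k}.$$
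These relations, together with $g_{k+1}^Tw_k=0$ and $g_{k+1}^Tx_{k+1}=2f_{k+1}$, show that
$$J=2f_k\|w_k\|^2-x_k^Tw_k$$
is independent of $k\ge3$.

Put $Z_k=\sqrt{2mf_k}\,\|w_k\|$. Since $m\|x_k\|^2\le2f_k$, we have $|mJ-Z_k^2|\le Z_k$. Now $Z_3\asymp\xi^{-1}$, so $mJ\asymp\xi^{-2}$, and therefore $Z_k\asymp\xi^{-1}$ for every $k\ge3$. Consequently,
$$\Delta_k\le\frac1{2m\|w_k\|^2}=\frac{f_k}{Z_k^2}\le\frac C\kappa f_k.$$
In particular, the iteration never terminates. Together with $f_3\asymp f_1$, this proves the bound. All values of $\beta_k^{HS}$ and $\beta_k^{DL}$ above are positive, so the truncations are inactive. ∎

The orders in Theorem 3.2(i) and (ii) are optimal. On a quadratic, any method whose directions lie in the span of past gradients stays in a Krylov space, however its steps are chosen. In high dimension, such a method needs order $\sqrt\kappa\ln(\phi_1/\varepsilon)$ iterations in the worst case [10, 11]. Taking $\varepsilon$ to be a small fixed fraction of $\phi_1$, with $D^2=2\phi_1/m$, gives the lower bound matching (ii). The other exponents in (20) equal those of the optimal first-order methods of Nemirovski and Nesterov [24].

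Our bounds count iterations, and one line search may use several function evaluations. The bound in (ii) involves the radius of the level set rather than the initial distance to a minimizer. The constant in (i) and (ii) is of order $(\delta(1-\sigma))^{-3/2}$ and has not been optimized. We report no numerical experiments.

## 5- Applications to heat conduction and image restoration

We apply Theorem 3.2 to convex models from the two application areas considered in [9].

Consider the heat conduction equation $-\nabla^2u+\Psi'(u)=0$ on the unit square, with zero boundary values and $0\le\Psi''\le\Lambda$. Its five-point discretization with mesh width $1/P$ minimizes
$$\tfrac12u^TA_Pu+\sum_i\Psi(u_i),$$
where the eigenvalues of $A_P$ lie in $[8,8P^2]$. For fixed $\Lambda$, Algorithm 1 reduces the energy error by a factor $\varepsilon$ in $O(P(1+\ln(1/\varepsilon)))$ iterations. This matches the standard bound for linear CG on the linear equation.

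For a noisy image $u^0$, consider the smoothed total variation objective
$$\tfrac12\|u-u^0\|^2+\lambda\sum_i\sqrt{\|(\nabla u)_i\|^2+\varrho^2},$$
where $\nabla$ denotes forward differences and $\lambda,\varrho>0$. Here $m=1$ and $L\le1+8\lambda/\varrho$. The iteration count is $O\big(\sqrt{1+\lambda/\varrho}\,(1+\ln(1/\varepsilon))\big)$, independently of the number of pixels.

## 6- Conclusions

A three-term CG method can attain the optimal convex and strongly convex rates with an ordinary Wolfe–Powell line search and no knowledge of the problem constants. It also retains sufficient descent, finite termination on quadratics, and global convergence. The essential change is the response to a large overlap between consecutive gradients: the method tilts its direction toward the negative gradient and keeps its accumulated information. Its practical performance against CG_DESCENT remains to be tested.

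## References

[1] M. R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards* 49 (1952).

[2] Y. H. Dai, Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, *SIAM J. Optim.* 10 (1999).

[3] Y. H. Dai, L. Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods, *Appl. Math. Optim.* 43 (2001).

[4] N. Andrei, Open problems in nonlinear conjugate gradient algorithms for unconstrained optimization, *Bull. Malays. Math. Sci. Soc.* 34 (2011).

[5] S. Babaie-Kafaki, M. Kimiaei, Z. Aminifard, From a scalar to a matrix setting for the Dai–Liao parameter, arXiv:2607.17337.

[6] W. W. Hager, H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search, *SIAM J. Optim.* 16 (2005).

[7] Y. H. Dai, C. X. Kou, A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search, *SIAM J. Optim.* 23 (2013).

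[8] S. Babaie-Kafaki, R. Ghanbari, The Dai–Liao nonlinear conjugate gradient method with optimal parameter choices, *European J. Oper. Res.* 234 (2014).

[9] A. Alhawarat, S. Masmali, A. Jaradat, R. Sabra, S. Ismail, Modified parameter of the Dai–Liao conjugacy condition of the conjugate gradient method with some applications, arXiv:2304.06694.

[10] A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[12] S. Das Gupta, R. M. Freund, X. A. Sun, A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[13] I. Kuruzov, I. Dorofeev, A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727.

[14] S. Bubeck, Y. T. Lee, M. Singh, A geometric alternative to Nesterov's accelerated gradient descent, arXiv:1506.08187.

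[15] Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky, Primal–dual accelerated gradient methods with small-dimensional relaxation oracle, *Optim. Methods Softw.* 36 (2021).

[16] Y. Drori, A. B. Taylor, Efficient first-order methods for convex minimization: a constructive approach, *Math. Program.* 184 (2020).

[17] S. Karimi, S. Vavasis, Detecting and correcting the loss of independence in nonlinear conjugate gradient, arXiv:1202.1479.

[18] S. Karimi, S. Vavasis, Nonlinear conjugate gradient for smooth convex functions, arXiv:2111.11613.

[19] Y. Nesterov, Universal gradient methods for convex optimization problems, *Math. Program.* 152 (2015).

[20] G. Lan, Y. Ouyang, Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139.

[21] P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, *Math. Programming Study* 3 (1975).

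[22] M. J. D. Powell, Restart procedures for the conjugate gradient method, *Math. Program.* 12 (1977).

[23] G. Zoutendijk, Nonlinear programming, computational methods, in *Integer and Nonlinear Programming*, North-Holland, 1970.

[24] A. S. Nemirovski, Y. Nesterov, Optimal methods of smooth convex minimization, *USSR Comput. Math. Math. Phys.* 25 (1985).
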